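# Solving Satisfiability Modulo Counting with Provable Guarantees: A Short, Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC) asks for a Boolean assignment that meets both logical constraints and lower bounds on model counts. Li, Jiang, and Xue showed that their algorithm XOR-SMC decides it approximately with one SAT query. Their proof imports a counting lemma and the Chernoff–Hoeffding theorem, and analyzes the two kinds of error separately. We prove the same guarantee, for the same algorithm and parameters, from one variance calculation and one sum over subsets. The argument handles both errors together and relies on no cited result. It also certifies the assignment that the SAT solver finds, and shows that fewer repetitions suffice.

## 1 Introduction

Many planning problems combine a discrete decision with a count. A planner may have to place shelters within a budget, for example, so that every neighborhood has many escape routes. Satisfiability Modulo Counting (SMC) expresses such problems as Boolean formulae whose predicates compare model counts with thresholds (Fredrikson and Jha 2014; Li, Jiang, and Xue 2024).

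The XOR-SMC algorithm of Li, Jiang, and Xue (2024), hereafter LJX, replaces each count with a test based on random parity constraints. It repeats the tests for $T$ rounds and encodes a majority vote over the rounds in one SAT query. The main theorem of LJX says that the answer is correct with high probability, provided that scaling the thresholds by $2^{\pm c}$ does not change the true answer.

The closest predecessor of that theorem is Lemma 3.3 of Xue et al. (2016), which treats a single count. Fremont, Rabe, and Seshia (2017) also approximate the maximum of a count using an NP oracle. Later work solves SMC exactly with probabilistic circuits (Li, Jiang, and Xue 2025) and applies XOR tests with majority voting to multi-objective optimization (Li, Jiang, and Xue 2026). We have seen only an excerpt of the latter, and we know of no other proof of the LJX theorem itself.

The proofs of Xue et al. and of LJX have the same plan. Both quote a counting lemma (Ermon et al. 2013), prove one claim for satisfiable instances and another for unsatisfiable ones, and invoke the Chernoff–Hoeffding theorem in each. In LJX the two claims produce different exponents, which must then be compared.

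We give ***a single elementary argument for both claims, with no loss in any parameter***. It dispenses with the quoted lemma, the Chernoff–Hoeffding theorem and the second exponent.

The idea is to prove more: with high probability, the SAT query classifies *every* assignment correctly, apart from those near the thresholds. In this form the two kinds of error are alike. Either one consists of an assignment and a set of at least $T/2$ rounds that misjudge it. Adding the probabilities of these possibilities gives exactly the value of $T$ that LJX prescribe.

The devices we use are classical. Making one random choice work for all inputs is the argument of Adleman (1978). Bounding a majority vote one outcome at a time is the proof of the amplification lemma in Sipser (2012, Lemma 10.5), known in coding theory as the Bhattacharyya bound. Lemma 1 below is also standard. Our contribution is the shorter route through these devices to the exact statement of LJX.

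## 2 Preliminaries

### XOR Counting

A *random XOR constraint* on $\mathbf y\in\{0,1\}^d$ requires the bit
$$\mathtt{XOR}(\mathbf y)=\mathbf a\cdot\mathbf y+a_0 \pmod 2$$
to equal $1$, where $a_0$ and the entries of $\mathbf a$ are independent fair bits. This is the sampling rule in Appendix B of LJX. A point *survives* a list of constraints if it satisfies all of them.

Measuring a set by random hashing goes back to work including Stockmeyer (1983), Valiant and Vazirani (1986), and Goldwasser and Sipser (1986). For moment bounds of the following kind, see Gomes, Sabharwal, and Selman (2006) or Boreale and Gorla (2019, Proposition 3.2).

**Lemma 1.** *Let $N$ be the number of points of $S\subseteq\{0,1\}^d$ that survive $q$ independent random XOR constraints, and let $\mu=|S|/2^q$. Then $\Pr(N>0)\le\mu$. If $\mu>0$, then also $\Pr(N=0)\le1/\mu$.*

*Proof.* Let $\mathbf y\ne\mathbf y'$. Modulo 2, the sum $\mathtt{XOR}(\mathbf y)+\mathtt{XOR}(\mathbf y')=\mathbf a\cdot(\mathbf y+\mathbf y')$ is a fair bit, and $\mathtt{XOR}(\mathbf y)$ is a fair bit given $\mathbf a$. So the two values are independent fair bits. Thus $N$ is a sum of $|S|$ pairwise independent indicators of mean $2^{-q}$, and
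$$\Pr(N>0)\le\mathbb E N=\mu,\qquad \mu^2\Pr(N=0)\le\mathbb E(N-\mu)^2=\mu(1-2^{-q})\le\mu.\qquad\square$$

## 3 Problem Formulation

An instance has a Boolean formula $\phi(\mathbf x,\mathbf b)$ on $\mathbf x\in\{0,1\}^n$ and $\mathbf b\in\{0,1\}^k$, where $k\ge1$. For each $i=1,\dots,k$ it also has an integer $q_i\ge0$ and a Boolean formula $f_i(\mathbf x,\mathbf y_i)$, where $\mathbf y_i$ ranges over $\mathcal Y_i\subseteq\{0,1\}^{d_i}$. Write
$$S_i(\mathbf x)=\{\mathbf y_i\in\mathcal Y_i: f_i(\mathbf x,\mathbf y_i)=1\}.$$
For real $s$, define
$$\mathrm{Sol}(s)=\Big\{(\mathbf x,\mathbf b):\ \phi(\mathbf x,\mathbf b)\wedge\bigwedge_{i=1}^k\big(b_i\Rightarrow|S_i(\mathbf x)|\ge2^{q_i+s}\big)\Big\}.$$
These sets shrink as $s$ grows. The problem that LJX denote by $\mathtt{SMC}(\phi,f_1,\dots,f_k,q_1+s,\dots,q_k+s)$ is satisfiable exactly when $\mathrm{Sol}(s)$ is nonempty.

## 4 The XOR-SMC Algorithm

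Let $0<\eta<1$ and $c\ge\log_2(k+1)+1$. The parameters of LJX are
$$p=\frac{k2^c}{(2^c-1)^2},\qquad \alpha(c,k)=D\big(\tfrac12\,\big\|\,p\big)=-\tfrac12\ln\big(4p(1-p)\big),\qquad T=\left\lceil\frac{(n+k)\ln2-\ln\eta}{\alpha(c,k)}\right\rceil,$$
where $D$ is binary relative entropy. (Appendix A discusses a misprint in their expansion of $D$.) Since $2^{2c}>(2^c-1)^2>2^c(2^c-2)\ge2k\,2^c$, we have
$$k2^{-c}\le p<\tfrac12. \tag{1}$$
Hence $\alpha(c,k)>0$, and $T$ is the least positive integer with
$$2^{n+k}\cdot2^T\cdot\big(p(1-p)\big)^{T/2}\le\eta. \tag{2}$$

> **Algorithm 1: XOR-SMC (LJX).**
>
> 1. For each $t=1,\dots,T$ and $i=1,\dots,k$, create a fresh copy $\mathbf y_i^{(t)}$ of $\mathbf y_i$. Let $\gamma_i^{(t)}$ be the conjunction of $f_i(\mathbf x,\mathbf y_i^{(t)})$ with $q_i$ random XOR constraints on $\mathbf y_i^{(t)}$. All constraints are drawn independently.
> 2. Set $\psi_t=\bigwedge_{i=1}^k\big(b_i\Rightarrow\gamma_i^{(t)}\big)$ for each round $t$.
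> 3. Return True if $\phi^*=\phi\wedge\mathtt{Majority}(\psi_1,\dots,\psi_T)$ is satisfiable, and False otherwise.

The function $\mathtt{Majority}$ may either accept or reject ties. Let $\mathrm{Acc}$ be the random set of pairs $(\mathbf x,\mathbf b)$ that extend to a satisfying assignment of $\phi^*$. The algorithm returns True exactly when $\mathrm{Acc}$ is nonempty.

The three factors in (2) outline the proof. There are $2^{n+k}$ pairs and $2^T$ sets of rounds, and the last factor bounds the probability of any one way to be outvoted. The two bullets below are Theorem 2 of LJX.

**Theorem 2.** *Let $0<\eta<1$ and $c\ge\log_2(k+1)+1$, and choose $T$ as above. With probability greater than $1-\eta$,*
$$\mathrm{Sol}(c)\subseteq\mathrm{Acc}\subseteq\mathrm{Sol}(-c). \tag{3}$$
*In particular:*

- *If $\mathtt{SMC}(\phi,f_1,\dots,f_k,q_1+c,\dots,q_k+c)$ is satisfiable, XOR-SMC returns True with probability greater than $1-\eta$.*
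- *If $\mathtt{SMC}(\phi,f_1,\dots,f_k,q_1-c,\dots,q_k-c)$ is unsatisfiable, XOR-SMC returns False with probability greater than $1-\eta$.*

*Proof.* A pair $z=(\mathbf x,\mathbf b)$ can violate (3) only if it satisfies $\phi$ and lies either in $\mathrm{Sol}(c)$ or outside $\mathrm{Sol}(-c)$. Fix such a pair. Say that a round *passes* if every $S_i(\mathbf x)$ with $b_i=1$ has a point surviving its constraints in that round. The copies $\mathbf y_i^{(t)}$ share no variables, so $z\in\mathrm{Acc}$ exactly when a majority of the rounds pass.

Call a round *wrong* if it fails although $z\in\mathrm{Sol}(c)$, or passes although $z\notin\mathrm{Sol}(-c)$. The former requires one of at most $k$ sets with $|S_i(\mathbf x)|/2^{q_i}\ge2^c$ to have no survivor. The latter requires a fixed set with $|S_i(\mathbf x)|/2^{q_i}<2^{-c}$ to have one. By Lemma 1 and (1), the rounds are therefore wrong independently with a common probability $r\le k2^{-c}\le p<\frac12$.

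If $z$ violates (3), its wrong rounds form a set $W$ with $|W|\ge T/2$. There are fewer than $2^T$ such sets, and each occurs with probability
$$r^{|W|}(1-r)^{T-|W|}\le\big(r(1-r)\big)^{T/2}\le\big(p(1-p)\big)^{T/2},$$
because $r\le1-r$ and $r\le p<\frac12$. Summing over $z$ and $W$, we find that (3) fails with probability less than the left side of (2), which is at most $\eta$. $\square$

**Further consequences.** Statement (3) assumes nothing about the instance. With probability greater than $1-\eta$, whichever pair the SAT solver returns satisfies $\phi$ and meets each required count to within a factor $2^c$.

Also, the proof uses $p$ and $T$ only through (1) and (2). The theorem therefore holds for every real $c>\log_2k+1$ if $T$ is computed from $p=k2^{-c}$. For $k=1$ and $c=2$, this raises the exponent from $\frac12\ln\frac{81}{80}$ to $\frac12\ln\frac43$, which divides $T$ by about 23 before rounding.

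## 5 Conclusion

The guarantee for XOR-SMC follows from two observations. One round misjudges an assignment outside the approximation gap with probability at most $k2^{-c}$. A direct sum over assignments and sets of wrong rounds then bounds both kinds of error at once. This recovers the theorem of LJX with its original constants and extends it from the True/False answer to the assignment found.

## Appendix A: Reading the Original Statement

This appendix settles two ambiguities in the text of LJX. The proof above does not depend on it.

**The exponent.** LJX define $\alpha(c,k)$ as $D(\frac12\|p)$, as we do. Their next line expands this into an expression equal to $-\frac12\ln\big(p(1-2p)\big)$, which is a different number. That line must be a misprint, because the theorem would be false with it.

To see this, take $n=k=1$, $c=2$, $q_1=3$, $\eta=1/200$ and $\phi=b_1$. Let $S_1(\mathbf x)$ consist of one nonzero point that does not depend on $\mathbf x$. Then $\mathrm{Sol}(-2)$ is empty. The misprinted exponent is $\ln4.5$, which gives $T=\lceil\ln800/\ln4.5\rceil=5$. Each round passes with probability $1/8$, so the algorithm returns True with probability at least $\binom53 7^2/8^5=490/32768>\eta$.

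**The constant bit.** The main text of LJX describes XOR constraints without the bit $a_0$, while their Appendix B includes it. Lemma 1, and with it Theorem 2, also holds when $a_0$ is fixed to $0$.

The case $q=0$ is unchanged, so let $q\ge1$. The zero vector never survives. Any two distinct nonzero vectors are linearly independent over $\mathbb F_2$, so the $m$ nonzero points of $S$ survive pairwise independently, each with probability $2^{-q}$. This gives $\Pr(N>0)\le m2^{-q}\le\mu$. The second bound is trivial unless $|S|>2^q$, and in that case
$$\Pr(N=0)\le\frac{\operatorname{Var}N}{(\mathbb EN)^2}=\frac{2^q-1}{m}\le\frac{2^q-1}{|S|-1}\le\frac{2^q}{|S|}=\frac1\mu.$$
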